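\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Input-to-state Stability of Impulsive Networks with Scheduled and Random Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper proves a small-gain theorem for networks in which every subsystem has its own scheduled impulses and its own random impulses. The subsystems have exponential ISS-Lyapunov functions with linear gains, and random impulses have bounded intensities and never coincide. Under a dwell-time condition on the schedule and a mean balance condition on each subsystem, an explicit spectral condition gives input-to-state stability (ISS) in the $p$th mean. Flows may be unstable, and stabilizing random impulses are credited although they act on one subsystem at a time. The Lyapunov function is an average of max-type functions over random weights. When all impulses come from independent Poisson processes and the cycle gains are below one, such averages are shown to lose nothing. If in addition the subsystems share one flow rate and one jump rate of opposite signs, and the gain matrix is irreducible, the spectral condition, optimized over the moment order, is necessary and sufficient for an exponential estimate valid for all networks of any size with the given local data.
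\end{abstract}

\end{frontmatter}

\section{Introduction}

Many processes evolve continuously most of the time and change abruptly at isolated instants. Impulsive differential equations are the standard model for them, see \cite{SP87} and \cite{LBS89}.

The effect of disturbances on a nonlinear system is commonly measured by the input-to-state stability (ISS) of \cite{Son89}. For impulsive systems, \cite{HLT08} derived ISS from a Lyapunov function and a dwell-time condition that balances flow against jumps. A general time-varying theory is given in \cite{MH20}.

For a network one wants to deduce ISS from properties of its parts. The usual tool is a weighted maximum of the Lyapunov functions of the subsystems, due to \cite{JMW96} for two systems and to \cite{DRW10} for $n$ systems. It was applied to impulsive networks with a common impulse sequence by \cite{DKMN12} and \cite{DM13}.

Different impulse sequences were admitted by \cite{DF16}, see also \cite{DF17}. Theorem~2 of the former paper gives ISS of two coupled systems under the small-gain condition $\gamma_{12}\gamma_{21}<1$ and a joint dwell-time condition. Its authors point out that a stabilizing impulse of only one subsystem receives no credit, so that unstable flows are essentially excluded. The auxiliary clocks of \cite{LNT14} and \cite{MYL18} handle unstable flows or jumps at the price of larger gains, provided that deterministic dwell-time bounds hold.

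Such bounds fail for the most common model of uncoordinated impulses: a Poisson sequence contains arbitrarily long gaps and arbitrarily dense bursts. Linear systems with several independent random clocks were analysed by \cite{AHS13}, and ISS of a nonlinear system with random impulses by \cite{TWSQ20}. We know of no small-gain theorem that turns Lyapunov gains in implication form into a stability test which credits such impulses.

Our purpose is to supply this theorem and to determine how sharp it is. Throughout, Lyapunov functions are exponential, gains are linear, and random impulses have bounded intensities and do not coincide. The main result, Theorem~\ref{thm2}, extends the ISS criterion of \cite{DF16} to $n$ subsystems with both scheduled and random impulses. Under a dwell-time condition on the schedule and a mean balance condition on each subsystem, the network is ISS in the $p$th mean if the spectral radius of $K\Gamma$ is less than one. Here $\Gamma$ is formed from the $p$th powers of the gains and $K$ is an explicit diagonal matrix. For independent Poisson impulses and no schedule we prove two converses. Theorem~\ref{thm3} shows that our class of Lyapunov functions is lossless for any fixed data with cycle gains below one. Theorem~\ref{thm4} shows that $K$ gives the exact threshold for size-independent exponential ISS, if the gain matrix is irreducible and the subsystems share a flow rate and a jump rate of opposite signs.

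The new device is to average the max-type function over random weights attached to the walks of the network. The geometric law of these weights is borrowed from tandem queues (\cite{Jac57,OY02}). Its use for exponential moments is suggested by an identity for stationary last passage percolation (\cite{Rai00,EJS20}). No result of these papers is needed in the proofs.

Section 2 presents a motivating example and Section 3 the class of systems. Section 4 derives ISS from an averaged Lyapunov function. Section 5 contains the small-gain theorem and Section 6 the converse results. Limitations are discussed in Section 7.

\section{Motivation}

\subsubsection{Example 1.}
Consider a ring of $n\geq2$ scalar systems
\begin{equation}\label{ex1}
\dot x_i=x_i-2x_i^3+(\gamma x_{i-1})^3+u^3,\qquad x_0:=x_n,
\end{equation}
where $\gamma>0$. The state $x_i$ is halved at the points of a Poisson process of intensity $4$, and the $n$ processes are independent. Along the flow, $V_i=|x_i|$ satisfies $\dot V_i\leq V_i$ if $V_i\geq\max\{\gamma V_{i-1},|u|\}$. An isolated subsystem is mean square stable, since $2+4(\frac14-1)<0$.

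The flow is unstable at the origin, and almost surely there are arbitrarily long intervals without impulses. Thus the dwell-time conditions of the papers above fail. Taking expectations of $\max_i V_i/s_i$ does not help either. At a point near the origin where two terms attain the maximum, the flow increases this function and no single impulse decreases it.

We will show that for $\gamma^2<2/5$ the ring is ISS in mean square, with constants independent of $n$, and that no larger threshold follows from these Lyapunov data.\hfill$\square$

\section{Extended Impulsive System}

Subsystem $i\in\{1,\ldots,n\}$ has a state $x_i\in\mathbb R^{n_i}$ and a deterministic, locally finite set $\widehat{\mathbb T}_i\subset(t_0,\infty)$ of scheduled impulse times. It also has a finite, possibly empty, set $\mathcal R_i$ of labels of random jump maps. The sets $\mathcal R_i$ are disjoint, and each label $r$ has a counting process $N_r$. We write $N_r(t,s)$ for the number of its points in $(s,t]$. The network is
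\begin{equation}\label{sys}
\begin{cases}
\dot x_i=f_i(x,u)&\text{between impulses},\\
x_i=\hat g_i(x^-,u^-)&\text{at } t\in\widehat{\mathbb T}_i,\\
x_i=g_r(x^-,u^-)&\text{at points of }N_r,\ r\in\mathcal R_i.
\end{cases}
\end{equation}
An impulse of one subsystem leaves the other states unchanged. The $f_i$ are locally Lipschitz, the jump maps are Borel, and $x(t_0)$ is deterministic. All signals are adapted to a given filtration and are right-continuous with left limits $(\cdot)^-$. By $\|u\|_{[t_0,t]}$ we denote the least deterministic almost sure bound of $|u|$ on $[t_0,t]$, assumed finite.

\begin{definition}
Let each $V_i:\mathbb R^{n_i}\to\mathbb R_+$ be continuous, positive definite, radially unbounded and locally Lipschitz off the origin. Let $\gamma_{ij}\geq0$, $\gamma_{ii}=0$, $\chi\in\mathcal K_\infty$ and
\[
I_i(x,u):=\max\{\max_j\gamma_{ij}V_j(x_j),\chi(|u|)\}.
\]
The $V_i$ are exponential ISS-Lyapunov functions with rate coefficients $c_i,\hat d_i,d_r\in\mathbb R$ if, for all $u$ and almost all $x$,
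\begin{equation}\label{flow}
V_i(x_i)\geq I_i(x,u)\ \Rightarrow\ \nabla V_i\cdot f_i(x,u)\leq-c_iV_i(x_i),
\end{equation}
and, for all $x,u$ and $r\in\mathcal R_i$,
\begin{equation}\label{jump}
\begin{aligned}
V_i(\hat g_i(x,u))&\leq\max\{e^{-\hat d_i}V_i(x_i),I_i(x,u)\},\\
V_i(g_r(x,u))&\leq\max\{e^{-d_r}V_i(x_i),I_i(x,u)\}.
\end{aligned}
\end{equation}
\end{definition}

These are the hypotheses of \cite{DF16}, and we assume them from now on. Generalized gradients can be computed while ignoring a null set \citep[Theorem 2.5.1]{Cla83}. Hence \eqref{flow} gives $\dot V_i\leq-c_iV_i$ along solutions at almost every time at which $V_i>I_i$.

We also assume throughout that no two $N_r$ jump together and that $N_r$ has a bounded predictable intensity $\hat\nu_r(t)$ with
\begin{equation}\label{int}
\hat\nu_r(t)\leq\nu_r\ \text{ if }d_r<0,\qquad \hat\nu_r(t)\geq\nu_r\ \text{ if }d_r\geq0,
\end{equation}
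for constants $\nu_r\geq0$. Independent Poisson processes are the basic case, but the intensities may depend on the state.

For a nonempty $J\subset\{1,\ldots,n\}$ let $N_J(t,s)$ count the times in $(s,t]$ at which exactly the subsystems in $J$ have a scheduled impulse. Fix $\sigma\geq0$. Put $d_J:=\min\{\sigma,\min_{i\in J}\hat d_i\}$ if $J$ contains all indices, and $d_J:=\min\{0,\min_{i\in J}\hat d_i\}$ otherwise. For $\mu\geq0$ and $\omega\in\mathbb R$, let $\mathcal S[\mu,\omega]$ be the class of schedules with
\begin{equation}\label{dtc}
-\sum_Jd_JN_J(t,s)-\omega(t-s)\leq\mu\quad\forall t\geq s\geq t_0.
\end{equation}
If there are no scheduled impulses we take $\sigma=\mu=\omega=0$.

\begin{definition}
Let $p>0$. The network is exponentially ISS in the $p$th mean ($p$-ISS) with constants $C,\lambda>0$ if its solutions almost surely exist globally and, for all $i$ and $t\geq t_0$,
\begin{equation}\label{iss}
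\E V_i(x_i(t))^p\leq C\big(e^{-\lambda(t-t_0)}\bar V^p+\chi(\|u\|_{[t_0,t]})^p\big),
\end{equation}
where $\bar V:=\max_jV_j(x_j(t_0))$.
\end{definition}

For a deterministic system, \eqref{iss} implies ISS in the usual sense. We use the abbreviations $y_+:=\max\{y,0\}$ and
\begin{gather*}
\Gamma_{ij}:=(e^\sigma\gamma_{ij})^p,\qquad a_i:=p(\omega-c_i),\\
L:=\max_i\Big(|a_i|+\sum_{r\in\mathcal R_i}\nu_r\Big).
\end{gather*}
A \emph{walk} is a sequence $v=(i_0,\ldots,i_k)$, $k\geq0$, such that $\gamma_v:=\gamma_{i_0i_1}\cdots\gamma_{i_{k-1}i_k}>0$. The product $\Gamma_v$ is defined in the same way, and empty products equal one. The \emph{cycle condition} requires $\Gamma_v<1$ whenever $k\geq1$ and $i_k=i_0$.

\section{Sufficient Conditions for ISS}

Our weights live on an auxiliary probability space, unrelated to the impulses. Its expectation is written $\av{\cdot}$.

\begin{definition}
A \emph{scaling} is a random vector $S\in\mathbb R_+^n$ with $\Sigma:=\sum_i\av{S_i}<\infty$ and
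\begin{equation}\label{adm}
S_j\geq\Gamma_{ij}S_i\quad\text{for all }i,j.
\end{equation}
For $z\in(0,\infty)^n$ put $F(z):=\av{\max_iS_iz_i}$. Let $\Delta_i(z,y)$ be the change of $F$ when $z_i$ is replaced by $yz_i$. We call $S$ a \emph{Lyapunov scaling} with rate $\lambda>0$ if
\begin{equation}\label{drift}
\sum_i\Big(a_i\zeta_iz_i+\sum_{r\in\mathcal R_i}\nu_r\Delta_i(z,e^{-pd_r})\Big)\leq-\lambda F(z)
\end{equation}
for every $z$ and every subgradient $\zeta$ of the convex function $F$ at $z$.
\end{definition}

The Lyapunov function of the network is $F(V_1^p,\ldots,V_n^p)$. For constant $S$ and $p=1$ it is the classical weighted maximum.

\begin{thm}\label{thm1}
Let the cycle condition hold and let $S$ be a Lyapunov scaling with rate $\lambda$. Then, for every schedule in $\mathcal S[\mu,\omega]$, solutions almost surely exist globally, and each $i$ with $\av{S_i}>0$ satisfies \eqref{iss} with $C=e^{p\mu}(1+L/\lambda)\Sigma/\av{S_i}$.
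\end{thm}

\begin{pf}
We first absorb the schedule into a clock, in the manner of \cite{LNT14}. Let $R(t)$ be the left-hand side of \eqref{dtc} with $s=t_0$, and put $\tau(t):=R(t)-\inf_{[t_0,t]}R$. Then $0\leq\tau\leq\mu$ and $\tau-R$ is nondecreasing. Between scheduled times $\tau$ is Lipschitz with $\dot\tau\geq-\omega$, and $\tau-\tau^-\geq-d_J$ at a scheduled time of type $J$.

Fix $T$ and $\xi>\chi(\|u\|_{[t_0,T]})$. For $t\leq T$ put
\[
z_i(t):=\max\{e^{-\tau(t)}V_i(x_i(t)),\xi\}^p.
\]

\emph{Flow.} Call $j$ \emph{free} if $z_j>\Gamma_{jm}z_m$ for all $m$. Suppose that $j$ maximizes $S_jz_j$ and $z_j\leq\Gamma_{jm}z_m$. Then $m$ is also a maximizer, by \eqref{adm}. By the cycle condition, repeating this step never returns to an index. So there is a free maximizer; let $j^*$ be the least one. The vector $\zeta_j:=\av{S_j1_{j^*=j}}$ is a subgradient of $F$ at $z$, supported on the free indices.

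At almost every time the following holds. If $j$ is free and $z_j>\xi^p$, then $V_j>I_j$ and so $\dot z_j\leq a_jz_j$. If $z_j=\xi^p$, then $\dot z_j=0$. Moreover $\frac{d}{dt}F(z)=\zeta\cdot\dot z$, because $s\mapsto F(z(s))-\zeta\cdot z(s)$ is minimal at the current time. Therefore
\begin{equation}\label{Fflow}
\frac d{dt}F(z)\leq\sum_j\big(a_j\zeta_jz_j+|a_j|\av{S_j}\xi^p\big).
\end{equation}
This holds for any scaling, in particular for the constant one in which $S_j\geq1$ is the largest $\Gamma_v$ over the walks ending in $j$. Hence there is no escape between impulses. Impulses are almost surely locally finite, so solutions are global.

\emph{Scheduled impulses.} If $i\in J$, then $d_J\leq\min\{\sigma,\hat d_i\}$ and \eqref{jump} give $z_i\leq\max\{z_i^-,\max_j\Gamma_{ij}z_j^-\}$. If $i\notin J$, then $d_J\leq0$ gives $z_i\leq z_i^-$. By \eqref{adm}, $F(z)$ does not increase.

\emph{Random impulses.} These almost surely avoid the scheduled times. At a point of $N_r$, $r\in\mathcal R_i$, we have
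\[
z_i\leq\max\{e^{-pd_r}z_i^-,\max_j\Gamma_{ij}z_j^-,\xi^p\}.
\]
By \eqref{adm} and $z_i^-\geq\xi^p$, the increment of $F(z)$ is at most
\[
\Theta_r:=\begin{cases}
\Delta_i(z^-,e^{-pd_r}),&d_r<0,\\
\min\{0,\Delta_i(z^-,e^{-pd_r})+\av{S_i}\xi^p\},&d_r\geq0.
\end{cases}
\]
The process $\Theta_r$ is predictable and locally bounded. It is nonnegative in the first case and nonpositive in the second, so $\hat\nu_r\Theta_r\leq\nu_r\Theta_r$ by \eqref{int}.

Now compensate the $N_r$ and use \eqref{Fflow} and \eqref{drift}. The nonnegative process $e^{\lambda(t-t_0)}F(z(t))$ is bounded by
\[
F(z(t_0))+L\Sigma\xi^p\int_{t_0}^te^{\lambda(s-t_0)}ds
\]
plus a local martingale starting at zero. Localization and Fatou's lemma give
\[
\E F(z(T))\leq e^{-\lambda(T-t_0)}F(z(t_0))+L\Sigma\xi^p/\lambda.
\]
Finally, $F(z(t_0))\leq\Sigma(\bar V^p+\xi^p)$ and $F(z)\geq\av{S_i}e^{-p\mu}V_i^p$. Let $\xi$ decrease to $\chi(\|u\|_{[t_0,T]})$.\hfill$\square$
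\end{pf}

\section{Interconnected Impulsive Systems}

We now construct a Lyapunov scaling. It rests on the following property of geometric weights: however many vertices there are, their upward steps together cost no more, and their downward steps together gain no less, than one suitably weighted step of the whole maximum.

\begin{lemma}\label{lem1}
Consider a countable tree with root $o$, a number $\eta>1$, and numbers $y_v>0$, $\varrho_v\in(0,1)$ at the vertices. Let $Q_v\in\{0,1,\ldots\}$ be independent, with $Q_v\geq m$ having probability $(\varrho_v/\eta)^m$. Put
\[
M_v:=y_v\eta^{\sum_{w\preceq v}Q_w},\qquad\Phi:=\max_vM_v,
\]
where $w\preceq v$ ranges over $v$ and its ancestors, and assume $\sum_v\av{M_v}<\infty$. Write $\kappa:=1-1/\eta$. Let $(\eta-1)P_v$ be the mean increase of $\Phi$ when $M_v$ alone is multiplied by $\eta$. Let $\kappa D_v$ be the mean decrease of $\Phi$ when $M_v$ alone is divided by $\eta$. Then
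\begin{equation}\label{key}
\sum_v\varrho_vP_v\leq\av\Phi\leq\sum_v\frac{D_v}{\varrho_v}.
\end{equation}
If the tree is a finite path starting at $o$ and $y_v$ is nonincreasing along it, the gap in each inequality is at most $y_o/(\kappa\varrho_o)$.
\end{lemma}

\begin{pf}
Let $A_v$ be the supremum of $M_w$ over the strict descendants of $v$. Let $B_v$ be the supremum over the vertices that are neither $v$ nor its descendants. Empty suprema are zero. Define
\begin{align*}
U_v&:=(M_v-\max\{B_v,\Phi/\eta\})_+,\\
U_v'&:=(M_v-\max\{A_v,\Phi/\eta\})_+,\\
E_v&:=(M_v-\max\{A_v,B_v,M_v/\eta\})_+.
\end{align*}
Then $\av{E_v}=\kappa D_v$ and $\av{(\eta M_v-\Phi)_+}=(\eta-1)P_v$.

For a level $h\in(\Phi/\eta,\Phi)$, the set $\{v:M_v>h\}$ is finite and nonempty. At most one of its elements has $B_v\leq h$, since two of them would be descendants of each other. At least one has $A_v\leq h$, namely any deepest one. Integrating over $h$ gives
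\begin{equation}\label{count}
\sum_vU_v\leq\kappa\Phi\leq\sum_vU_v'.
\end{equation}

Replacing $Q_v$ by $Q_v+1$ multiplies $M_v$ and $A_v$ by $\eta$ and leaves $B_v$ fixed. Since $\Phi=\max\{M_v,A_v,B_v\}$, it turns $U_v$ into $(\eta M_v-\Phi)_+$ and $E_v$ into $\eta U_v'$. For any $Y\geq0$, the geometric law shows that $\av{Y1_{Q_v\geq1}}$ equals $\varrho_v/\eta$ times the mean of the shifted $Y$. Hence
\begin{equation}\label{shift}
\av{U_v1_{Q_v\geq1}}=\kappa\varrho_vP_v,\quad\av{E_v1_{Q_v\geq1}}=\varrho_v\av{U_v'}.
\end{equation}
Together with \eqref{count} this proves \eqref{key}.

On a path both counts equal one, so \eqref{count} consists of equalities. If $v\neq o$ and $Q_v=0$, monotonicity of $y$ gives $M_v\leq B_v$, so $U_v=E_v=0$. If $Q_o=0$, then $U_o,E_o\leq y_o$. Now \eqref{shift} gives the bound on the gaps.\hfill$\square$
\end{pf}

The mean growth and the mean decay of $V_i^p$ due to random impulses are measured by
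\[
b_i:=\sum_{r\in\mathcal R_i}\nu_r(e^{-pd_r}-1)_+,\quad
\delta_i:=\sum_{r\in\mathcal R_i}\nu_r(1-e^{-pd_r})_+.
\]
We write $\spr$ for the spectral radius and $\mathbf1$ for the vector of ones.

\begin{thm}\label{thm2}
Let $p>0$, and let $\eta>1$ satisfy $\eta\geq e^{p|d_r|}$ for all $r$. Suppose that $\alpha,\beta\geq0$, $\lambda>0$ and $\varrho_i\in(0,1)$ satisfy, for every $i$, the balance conditions
\begin{equation}\label{bal}
\begin{gathered}
b_i\leq\beta\varrho_i,\\
a_i+b_i+\beta(1-\varrho_i)+(\alpha/\varrho_i-\delta_i)_+\leq\alpha-\lambda.
\end{gathered}
\end{equation}
Suppose also that
\begin{equation}\label{SGC}
\spr(K\Gamma)<1,\qquad K:=\diag\Big(\frac{1-\varrho_i/\eta}{1-\varrho_i}\Big).
\end{equation}
Then for every index $o$ there is a Lyapunov scaling with rate $\lambda$, $S_o\geq1$ and $\Sigma\leq\Sigma_o:=[(I-K\Gamma)^{-1}K\mathbf1]_o$. In particular, \eqref{sys} is $p$-ISS, uniformly over $\mathcal S[\mu,\omega]$, with rate $\lambda$ and
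\[
C=e^{p\mu}(1+L/\lambda)\max_o\Sigma_o.
\]
\end{thm}

\begin{pf}
Since $K\geq I$, \eqref{SGC} implies the cycle condition. The walks starting in $o$ form a tree, in which the children of a walk are its extensions by one step. Call the last index $\iota(v)$ of a walk its type. Take $Q_v$ as in Lemma~\ref{lem1} with $\varrho_v:=\varrho_{\iota(v)}$, and set
\[
W_v:=\Gamma_v\eta^{\sum_{w\preceq v}Q_w},\qquad S_j:=\sup_{\iota(v)=j}W_v.
\]
The mean $\av{\eta^{Q_v}}$ is the diagonal entry of $K$ with index $\iota(v)$. Therefore
\[
\Sigma\leq\sum_v\av{W_v}=\sum_{k\geq0}[(K\Gamma)^kK\mathbf1]_o=\Sigma_o.
\]
Extending walks by one step proves \eqref{adm}, and clearly $S_o\geq1$.

To verify \eqref{drift}, fix $z$ and a subgradient $\zeta$, and put
\[
\pi_i:=\zeta_iz_i,\quad\bar P_i:=\frac{\Delta_i(z,\eta)}{\eta-1},\quad\bar D_i:=-\frac{\Delta_i(z,1/\eta)}{1-1/\eta}.
\]
Homogeneity of $F$ gives $\sum_i\pi_i=F(z)$. Monotonicity and the subgradient inequality give $0\leq\bar D_i\leq\pi_i\leq\bar P_i$. The convex function $\Delta_i(z,\cdot)$ lies below its chords on $[1/\eta,1]$ and on $[1,\eta]$. So the left-hand side of \eqref{drift} is at most
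\begin{equation}\label{lin}
\sum_i(a_i\pi_i+b_i\bar P_i-\delta_i\bar D_i).
\end{equation}

Apply Lemma~\ref{lem1} with $y_v=\Gamma_vz_{\iota(v)}$, so that $\av\Phi=F(z)$. Multiplying all $M_v$ of type $i$ by $\eta$ raises $\Phi$ by the largest of the individual increases. Hence $\bar P_i\leq\sum_{\iota(v)=i}P_v$. Dividing all of them by $\eta$ lowers $\Phi$ at least as much as dividing any one. At most one individual decrease is nonzero, since it requires a unique maximizer. Hence $\bar D_i\geq\sum_{\iota(v)=i}D_v$. Thus
\begin{equation}\label{key2}
\sum_i\varrho_i\bar P_i\leq F(z)\leq\sum_i\bar D_i/\varrho_i.
\end{equation}
From $b_i\leq\beta\varrho_i$ and $0\leq\bar D_i\leq\pi_i\leq\bar P_i$ we obtain
\begin{align*}
b_i\bar P_i&\leq\beta\varrho_i\bar P_i+(b_i-\beta\varrho_i)\pi_i,\\
-\delta_i\bar D_i&\leq-\alpha\bar D_i/\varrho_i+(\alpha/\varrho_i-\delta_i)_+\pi_i.
\end{align*}
By \eqref{key2} and \eqref{bal}, the sum \eqref{lin} is therefore at most
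\[
(\beta-\alpha)F(z)+(\alpha-\beta-\lambda)\sum_i\pi_i=-\lambda F(z).
\]
Theorem~\ref{thm1}, applied for each $o$, completes the proof.\hfill$\square$
\end{pf}

\begin{remark}\label{rem1}
Conditions \eqref{bal} can be satisfied if and only if $a_i+b_i-\delta_i<0$ for all $i$, that is, if each isolated subsystem decays in the mean according to its rate coefficients. Necessity follows from $(\alpha/\varrho_i-\delta_i)_+\geq\alpha-\delta_i$. For sufficiency take $\alpha=\beta$ large and $\varrho_i=1-\varepsilon/\beta$ with $\varepsilon$ small. No common sign of the $c_i$ or of the $d_r$ is required. Moreover, if the row sums of $K\Gamma$ are at most $\theta<1$, then $\Sigma_o\leq\max_iK_{ii}/(1-\theta)$, whatever the value of $n$.
\end{remark}

\begin{remark}
Without random impulses take $\alpha=\beta=0$, $\omega<\min_ic_i$ and small $\varrho_i$. Then \eqref{SGC} reduces to $\spr\Gamma<1$, which for $n=2$ reads $e^{2\sigma}\gamma_{12}\gamma_{21}<1$. This yields the ISS assertion of Theorem~2 in \cite{DF16}. Indeed, in the notation of that theorem take any $s_1\in(\gamma_{12},\sqrt{\gamma_{12}/\gamma_{21}})$ and put $\sigma=(d_3)_+$, $\omega=c-\lambda$. Then $e^\sigma\leq s_1/\gamma_{12}<(\gamma_{12}\gamma_{21})^{-1/2}$. Also $d_1\leq d_{\{1\}}$, $d_2\leq d_{\{2\}}$ and $d_3\leq d_{\{1,2\}}$, so the dwell-time condition there implies \eqref{dtc}.
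\end{remark}

\subsubsection{Example 1 (revisited).}
For $p=2$ and $\eta=4$ we have $a_i=2$, $b_i=0$ and $\delta_i=3$. Conditions \eqref{bal} hold with $\beta=0$, $\alpha=2+\lambda$, $\varrho_i=\alpha/3$ and $\lambda<1$. As $\lambda\to0$ we get $K\to\frac52I$. So the ring \eqref{ex1} is $2$-ISS, with constants independent of $n$, whenever $\gamma^2<2/5$. For instance, $\gamma=1/2$, $\lambda=1/4$ and $t_0=0$ give
\[
\E x_i(t)^2\leq\tfrac{1300}{3}\big(e^{-t/4}\max_jx_j(0)^2+\|u\|_{[0,t]}^2\big)
\]
for every $n$.\hfill$\square$

\subsubsection{Example 2.}
The two subsystems
\begin{align*}
\dot x_1&=-3x_1-2x_1^3+(\gamma_{12}x_2)^3+u^3,\\
\dot x_2&=x_2-2x_2^3+(\gamma_{21}x_1)^3+u^3
\end{align*}
have a stable and an unstable flow. Let $x_1$ be doubled with intensity at most $1$, and let $x_2$ be halved with intensity at least $6$. Take $V_i=|x_i|$, $p=1$ and $\eta=2$. Then $(a_1,b_1,\delta_1)=(-3,1,0)$ and $(a_2,b_2,\delta_2)=(1,0,3)$. Conditions \eqref{bal} hold with $\alpha=\beta=2$, $\varrho_i=2/3$ and $\lambda=1/3$, and then $K=2I$. The interconnection is thus $1$-ISS if $\gamma_{12}\gamma_{21}<1/4$.\hfill$\square$

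\section{Necessary Conditions for ISS}

In this section there are no scheduled impulses, and the $N_r$ are independent Poisson processes on $\mathbb R$ with intensities $\nu_r$. The \emph{data} of a network are $\gamma_{ij},c_i,d_r,\nu_r$ and $\chi$. Put
\[
X_i(s,t):=-c_i(t-s)-\sum_{r\in\mathcal R_i}d_rN_r(t,s).
\]
For a walk $v=(i_0,\ldots,i_k)$ define
\[
G_v(s,t):=\sup\sum_{l=0}^kX_{i_l}(s_{l+1},s_l),
\]
with the supremum over $s=s_{k+1}\leq s_k\leq\dots\leq s_0=t$.

\begin{lemma}\label{lem2}
If all networks with given data are $p$-ISS with constants $C,\lambda$, then for all $i$ and $t>s$
\[
\E\sup_{v:\,i_0=i}\big(\gamma_ve^{G_v(s,t)}\big)^p\leq Ce^{-\lambda(t-s)}.
\]
\end{lemma}

\begin{pf}
For $H>0$ the scalar subsystems
\[
\dot x_i=-c_ix_i+H\big(\max_j\gamma_{ij}|x_j|-|x_i|\big)_+,\quad g_r=e^{-d_r}x_i,
\]
have the given data with $V_i=|x_i|$. Take $u=0$ and start them from $\mathbf1$ at time $s$. They stay positive, and $x_i(t')\geq e^{X_i(s',t')}x_i(s')$ for $s\leq s'\leq t'$. If $(s',s'+h]$ contains no impulse, then $\dot x_i\geq-(H+c_i)x_i+H\gamma_{ij}x_j$ yields
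\[
x_i(s'+h)\geq\gamma_{ij}x_j(s')\int_0^hHe^{-(H+c_i)(h-y)-c_jy}dy.
\]
The integral tends to $e^{-c_jh}$ as $H\to\infty$.

Almost surely $t$ is not an impulse time. By right-continuity we may then restrict the supremum defining $G_v$ to distinct $s_l$. Chain the two estimates along such a partition, let $H\to\infty$ and then $h\to0$. This gives $\liminf_Hx_{i_0}(t)\geq\gamma_ve^{G_v(s,t)}$ for every $v$. Fatou's lemma and \eqref{iss} finish the proof.\hfill$\square$
\end{pf}

\begin{thm}\label{thm3}
Let the data satisfy the cycle condition. All networks with these data are $p$-ISS with common constants if and only if there is a Lyapunov scaling with $\av{S_i}>0$ for all $i$.
\end{thm}

\begin{pf}
Sufficiency is Theorem~\ref{thm1}. For necessity, let $Y_j(t)$ be the supremum of $(\gamma_ve^{G_v(0,t)})^p$ over the walks ending in $j$. Then $Y_j>0$ and $Y_j\geq\Gamma_{ij}Y_i$. Lemma~\ref{lem2} gives $\E Y_j(t)\leq nCe^{-\lambda t}$. Take $\lambda'\in(0,\lambda)$ and an independent standard exponential variable $T$. Then $S_j:=e^{(1+\lambda')T}Y_j(T)$ is a scaling, with
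\[
F(z)=\int_0^\infty e^{\lambda't}\,\E\max_jY_j(t)z_j\,dt.
\]
Restricting the partitions to $s_k\geq h$ shows that $Y_j(t+h)\geq e^{pX_j(0,h)}\tilde Y_j(t)$. Here the vector $\tilde Y(t)$ has the law of $Y(t)$ and is independent of the impulses in $(0,h]$. Consequently
\[
\E F\big((e^{pX_j(0,h)}z_j)_j\big)\leq e^{-\lambda'h}F(z),
\]
with equality at $h=0$. The right derivative of the left-hand side at $h=0$ is the directional derivative of $F$ along $(a_jz_j)_j$ plus $\sum_i\sum_{r\in\mathcal R_i}\nu_r\Delta_i(z,e^{-pd_r})$. This directional derivative dominates $\sum_ja_j\zeta_jz_j$ for every subgradient $\zeta$. So \eqref{drift} holds with rate $\lambda'$.\hfill$\square$
\end{pf}

We turn to the explicit condition \eqref{SGC}. Fix $c,d$ with $cd<0$, intensities $\nu_1,\ldots,\nu_n>0$, an irreducible gain matrix $(\gamma_{ij})$ with $n\geq2$, and $\chi$. Let $\mathcal N$ be the class of networks of any finite size whose subsystems can be given types in $\{1,\ldots,n\}$ as follows. A subsystem of type $i$ has one random jump map, of intensity $\nu_i$, and rate coefficients $c,d$. For each $j$ it has gain $\gamma_{ij}$ from at most one subsystem of type $j$, and all its other gains are zero.

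For $q>0$ put $\psi_i(q):=-qc+\nu_i(e^{-qd}-1)$ and
\[
\varrho_i(q):=\begin{cases}
\nu_i(e^{q|d|}-1)/(qc),&c>0>d,\\
q|c|/\big(\nu_i(1-e^{-qd})\big),&c<0<d.
\end{cases}
\]
Thus $\varrho_i(q)<1$ if and only if $\psi_i(q)<0$. In that case let
\[
K_i(q):=\frac{1-e^{-q|d|}\varrho_i(q)}{1-\varrho_i(q)}.
\]

\begin{lemma}\label{lem3}
Let $v$ be a walk through distinct subsystems of a network in $\mathcal N$, of types $i_0,\ldots,i_k$, and let all $\varrho_i(q)<1$. Then
\[
\prod_{l=0}^kK_{i_l}(q)\leq C_0\int_0^\infty\E e^{qG_v(0,t)}dt,
\]
where $C_0:=q|c|/\big((1-e^{-q|d|})\varrho_{i_0}(q)\big)$.
\end{lemma}

\begin{pf}
Let $y_l(t):=e^{qG_{v^l}(0,t)}$, where $v^l$ is $v$ without its first $l$ entries. Then $y_0\geq\dots\geq y_k$ and $y(0)=\mathbf1$. Between impulses $\dot y=-qcy$. At an impulse of the $l$th subsystem, $y_l$ is multiplied by $e^{-qd}$, and then each $y_m$ is replaced by $\max_{m'\geq m}y_{m'}$.

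Use Lemma~\ref{lem1} on the path $0,\ldots,k$ with $\eta=e^{q|d|}$ and $\varrho_l=\varrho_{i_l}(q)$. Write $\phi(y):=\av{\max_ly_l\eta^{Q_0+\dots+Q_l}}$. The weights are nondecreasing in $l$, so the replacement by maxima does not change $\phi$. Hence the generator of $y(t)$ maps $\phi$ to
\[
qc\Big(\sum_l\varrho_lP_l-\phi\Big)\quad\text{or}\quad q|c|\Big(\phi-\sum_lD_l/\varrho_l\Big),
\]
according to whether $c>0$ or $c<0$. By the last assertion of Lemma~\ref{lem1}, this is at least $-C_0y_0$. Poisson variables have all exponential moments, so Dynkin's formula applies and gives
\[
\phi(\mathbf1)\leq\E\phi(y(t))+C_0\int_0^t\E y_0(s)\,ds.
\]
Here $\phi(\mathbf1)=\prod_lK_{i_l}(q)$ and $\phi(y)\leq\phi(\mathbf1)y_0$. We may assume $\int_0^\infty\E y_0<\infty$. Then $\E\phi(y(t))\to0$ along a sequence $t\to\infty$, and the claim follows.\hfill$\square$
\end{pf}

\begin{thm}\label{thm4}
Let $p>0$. All networks in $\mathcal N$ are $p$-ISS with common constants if and only if there is $q\geq p$ such that
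\begin{equation}\label{exact}
\max_i\varrho_i(q)<1\quad\text{and}\quad\spr\big(K_i(q)\gamma_{ij}^q\big)_{i,j}<1.
\end{equation}
\end{thm}

\begin{pf}
\emph{Sufficiency.} Apply Theorem~\ref{thm2} with exponent $q$, $\eta=e^{q|d|}$ and a small $\lambda$. If $c>0$, take $\alpha=0$, $\beta=qc-\lambda$ and $\varrho_i=b_i/\beta$. If $c<0$, take $\beta=0$, $\alpha=q|c|+\lambda$ and $\varrho_i=\alpha/\delta_i$. Then \eqref{bal} holds, and by continuity \eqref{SGC} holds for the matrix of types. In a network from $\mathcal N$, a walk from a given subsystem is determined by its sequence of types. So the Neumann series of the network converges, and its $\Sigma_o$ are bounded by those of the types. This gives $q$-ISS with common constants, and Jensen's inequality gives $p$-ISS.

\emph{Necessity. Step 1: a tree network.} Take the tree of walks of $(\gamma_{ij})$ starting in $1$. Place at each vertex $v$ a subsystem of type $\iota(v)$, with its own Poisson process and with gains from its children. From now on $G_v$ refers to the path from the root to $v$ in this network. Every truncation of the tree defines data of networks in $\mathcal N$. Lemma~\ref{lem2} and monotone convergence give
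\[
\E\sup_v\big(\gamma_ve^{G_v(-m,0)}\big)^p\leq Ce^{-\lambda m},\quad m=1,2,\ldots
\]
Choose $\varepsilon>0$ with $2p\varepsilon<\lambda$. Summing over $m$ shows that
\[
Z:=\sup_v\sup_{m\geq1}\gamma_ve^{G_v(-m,0)+2\varepsilon m}
\]
has a finite $p$th moment. Put $q:=\sup\{s:\E Z^s<\infty\}\geq p$.

By irreducibility every type $j$ occurs at some vertex $v$. Spending the whole interval at $v$ gives $\E Z^s\geq\gamma_v^se^{m(\psi_j(s)+2\varepsilon s)}$ for all $m$. So $\psi_j(s)+2\varepsilon s\leq0$ for $0<s<q$. Since $cd<0$, we have $\psi_j(s)\to\infty$ as $s\to\infty$. Hence $q<\infty$ and $\psi_j(q)+\varepsilon q<0$. It follows that $c':=c-\varepsilon$ has the sign of $c$. Mark by a prime the quantities computed with $c'$ in place of $c$. Then
\begin{equation}\label{prime}
\varrho_j(q)<\varrho_j'(q)<1,\qquad K_j(q)<K_j'(q).
\end{equation}

\emph{Step 2: a branching inequality.} Fix $k\geq1$ and let $\mathcal W$ be the finite set of vertices of depth $k$ and type $1$. For $w\in\mathcal W$ with parent $\bar w$ put
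\[
R_w:=\gamma_w\sup_{m\geq1}e^{G_{\bar w}(-m,0)+2\varepsilon m}.
\]
We claim that
\begin{equation}\label{branch}
\sum_{w\in\mathcal W}\E R_w^q\leq1.
\end{equation}
Relations of this kind are familiar for the higher-order Lindley equation (\cite{KKS94}); we give a direct proof.

Fix an integer $\ell\geq2$. Restrict the supremum in $R_w$ to $m\leq\ell$, let $m_w$ be the least maximizer, and cap the resulting value at $\ell$. Call the result $\tilde R_w$. Define $Z_w$ like $Z$, but on the subtree rooted at $w$ and with time origin $-m_w$. Concatenating partitions gives $Z\geq\max_w\tilde R_wZ_w$. Conditionally on the Poisson processes of depth less than $k$, the $\tilde R_w$ and $m_w$ are fixed, and by stationarity the $Z_w$ are independent copies of $Z$.

Let $\varphi(y):=\mathbb P(Z>y)$. The events that exactly one of the products exceeds $y$ are disjoint, so
\[
\varphi(y)\geq\big(1-\varphi(y/\ell)\big)^{|\mathcal W|}\sum_w\E\varphi(y/\tilde R_w).
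\]
The prefactor tends to one as $y\to\infty$. For $s>q$ the integral $\mathcal I(y):=\int_0^yh^{s-1}\varphi(h)\,dh$ tends to infinity. Integrating against $h^{s-1}dh$ therefore gives
\[
(1+o(1))\mathcal I(y)\geq\sum_w\E\big[\tilde R_w^s\mathcal I(y/\tilde R_w)\big]\geq\mathcal I(y/\ell)\sum_w\E\tilde R_w^s.
\]
For $0<s'<q$, Markov's inequality gives $\mathcal I(y)=O(y^{s-s'})$. This forces $\liminf_{y\to\infty}\mathcal I(y)/\mathcal I(y/\ell)\leq\ell^{s-s'}$. Hence $\sum_w\E\tilde R_w^s\leq\ell^{s-s'}$. Letting $s,s'\to q$ and then $\ell\to\infty$ proves \eqref{branch}.

\emph{Step 3: the spectral bound.} For $t\in[m-1,m]$,
\[
G_{\bar w}(-m,0)\geq G_{\bar w}(-t,0)+X_{\bar w}(-m,-t),
\]
and the two summands are independent. With $C_1:=\max_je^{|\psi_j(q)|}$ we obtain
\[
\gamma_w^q\,\E e^{qG_{\bar w}(-t,0)}\leq C_1e^{-2q\varepsilon m}\,\E R_w^q.
\]
Replacing $c$ by $c'$ adds $\varepsilon t$ to $G_{\bar w}(-t,0)$. Let $w=(i_0,\ldots,i_k)$. Lemma~\ref{lem3} with $c'$, applied to the path to $\bar w$, and stationarity yield
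\[
\gamma_w^q\prod_{l=0}^{k-1}K_{i_l}'(q)\leq C_0'C_1\sum_{m\geq1}e^{-q\varepsilon m}\,\E R_w^q.
\]
Sum over $\mathcal W$ and use \eqref{branch}. The $(1,1)$ entries of all powers of the irreducible matrix $(K_i'(q)\gamma_{ij}^q)$ are thus bounded by a constant independent of $k$. By the Perron--Frobenius theorem its spectral radius is at most one. The strict inequalities \eqref{prime} now give \eqref{exact}.\hfill$\square$
\end{pf}

\begin{remark}
Consider subsystems with identical $c,d,\nu$, each having gain $\gamma>0$ from at most $m$ others. All such networks are $p$-ISS with common constants if and only if, for some $q\geq p$,
\[
\varrho(q)<1\quad\text{and}\quad m\gamma^q<\frac{1-\varrho(q)}{1-e^{-q|d|}\varrho(q)}.
\]
Sufficiency follows as above from the row sum bound of Remark~\ref{rem1}. Necessity is Theorem~\ref{thm4} for the complete graph on $m+1$ types. The condition $\varrho(q)<1$ bounds $q$, so the admissible gain decays like a power of $m$. The cycle condition $\gamma<1$ does not see this effect.
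\end{remark}

\subsubsection{Example 1 (concluded).}
Put $h(q):=q/(1-2^{-q})$. For the data of \eqref{ex1} we have $\varrho(q)=h(q)/4$. Where $\varrho(q)<1$, expanding the logarithm gives
\[
\frac{\ln K_i(q)}q=\sum_{m\geq1}4^{-m}\frac{h(q)^m}{h(mq)}.
\]
The function $1/h(q)=\int_0^{\ln2}e^{-qs}ds$ is log-convex, so every term is nondecreasing in $q$. So is $\varrho(q)$. Hence \eqref{exact} holds for some $q\geq2$ if and only if it holds for $q=2$. The bound $\gamma^2<2/5$ is therefore exact for the class $\mathcal N$ with these data.\hfill$\square$

\section{Discussion and Conclusion}

A weighted maximum cannot register an impulse that lowers only one of two equal terms. This is why earlier max-type constructions give no credit to non-simultaneous stabilizing impulses. Averaging over the weights removes the obstacle for random impulses, and by Theorem~\ref{thm3} no richer class of functions is needed in the Poisson case. Geometric weights make the average explicit. They lead to Theorem~\ref{thm2}, which admits unstable flows, subsystems of opposite kinds, and impulse sequences that violate every deterministic dwell-time bound.

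The results have limits. The exactness in Theorem~\ref{thm4} concerns what Lyapunov data guarantee for all network sizes at once, and it is proved only for common rate coefficients. For one small network another scaling in Theorem~\ref{thm1} may do better than \eqref{SGC}, and a particular system may be more stable than its data reveal. The size-independent estimate bounds the moment of each subsystem, not that of the maximum over the network. Stabilizing scheduled impulses are credited only when they are simultaneous, as in \cite{DF16}.

The exact size-independent threshold for unequal rate coefficients remains open, as does an extension to nonlinear gains.

\end{document}
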